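# Swap Regret Is Hard on Every Large Combinatorial Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial bandit with $N$ actions in $\{0,1\}^d$, swap regret can be made sublinear with polylogarithmic dependence on $N$, but only at a rate close to $T/\log T$. The known obstruction to faster rates concerns a specially built action set and horizons up to $\exp(\Omega(d^{1/14}))$. We show that no exponentially large action set escapes it. For every action set with $\log N\ge d^{\beta}$ and $\beta>2/3$, the minimax swap regret is $\min\{T,\sqrt{NT}\}\cdot N^{\pm o(1)}$ at every horizon, under both bandit and full-information feedback. It is therefore determined by the number of actions alone. The same formula holds for permutations, spanning trees of the complete graph, and large $m$-sets. For every $\beta>0$, the regret remains $T^{1-o(1)}$ until $T=N^{\Omega(1)}$. The proof constructs an oblivious adversary that steers any learner with low swap regret through many disjoint parts of the action set.

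## 1 Introduction

**Background on adversarial combinatorial bandits.** On each of $T$ days, a learner selects an action from a set $\mathcal A\subseteq\{0,1\}^d$ and observes its value under a linear reward function chosen by an adversary [CL12]. Paths, spanning trees and permutations are the standard examples. The number of actions $N=|\mathcal A|$ is typically exponential in a power of $d$. This is harmless for external regret, which is $O(\sqrt{dT\log N})$ on every action set [BCK12].

**From one hard instance to all of them: motivation and challenges.** Swap regret compares the learner with every rule that replaces each played action by another [BM07]. The available guarantees are of two kinds. The classical ones have a polynomial rate and depend polynomially on $N$, as in the bandit bound $O(N\sqrt T)$ of [Ito20]. The multi-scale ones [DDFG24, PR24] avoid this dependence at the price of a logarithmic rate. Kontogiannis, Pollatos, Mertikopoulos and Panageas [KPMP26] brought the second kind to combinatorial bandits, with the bound $O(T\log(d\log T)/\log T)$.

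Their evidence of tightness is a theorem of [DFG+24], which constructs a family of action sets with swap regret $\Omega(T/\log^6T)$ for $T\le\exp(\Omega(d^{1/14}))$. That theorem does not address the action set of a given application. It also stops at a horizon far below $N$. Combinatorial structure could therefore still be very useful on natural action sets, which leads to the following question.

> *On which action sets can swap regret have a polynomial rate without a polynomial dependence on the number of actions?*

| Source | Action sets | Horizon | Swap regret |
|---|---|---|---|
| [Ito20] | all | all $T$ | $O(N\sqrt T)$ |
| [KPMP26] | all | all $T$ | $O(T\log(d\log T)/\log T)$ |
| [DFG+24] | one family | $T\le\exp(\Omega(d^{1/14}))$ | $\Omega(T/\log^6T)$ |
| **This work** | all with $\log N\ge d^\beta$, $\beta>0$ | $T\le N^{\beta^3/192}$ | $T^{1-o(1)}$ |
| **This work** | all with $\log N\ge d^\beta$, $\beta>2/3$, and those of Section 4.2 | all $T$ | $\min\{T,\sqrt{NT}\}\,N^{\pm o(1)}$ |

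*Table 1: Swap regret in combinatorial bandits. The last two rows are two-sided bounds on the minimax value.*

**Our contributions.** We show that no exponentially large action set has this property.

**Theorem** (Abridged; see Theorem 4.1). *For every $\mathcal A\subseteq\{0,1\}^d$ with $N\ge2$ and every $T$, the minimax swap regret equals $\min\{T,\sqrt{NT}\}$ up to a factor $\exp(\widetilde O((d\log N)^{2/5}))$.*

The factor is $N^{o(1)}$ when $\log N\ge d^\beta$ with $\beta>2/3$. On all such sets, the rate of [KPMP26] has the optimal exponent until $T$ reaches $N$. After that, it is essentially optimal to run one learner per action. For smaller $\beta$, any polynomial rate still costs a factor $N^{\Omega(1)}$. With no assumption on size, a guarantee $\mathrm{poly}(d)\,T^{1-\alpha}$ forces $N\le d^{O(\log d)}$. The results cover the hypercube, and so they rule out fully polynomial rates for products of simplices, a case raised in [DFG+24].

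The contribution is the lower bound. It holds with full information, against an oblivious adversary, and with the maximum over swaps outside the expectation. The upper bound combines known tools.

**Technical Overview.** As in [DDFG24, PR24], the adversary traverses a tree and skips parts of it at random. Those constructions, and their embedding in [DFG+24], use orthogonal or nearly orthogonal directions for different nodes. We must reuse the same $d$ coordinates at nearly $N$ nodes. A learner can then cancel the regret of an action by playing it a little at other times. Three ideas deal with this.

First, a *wall* confines each action to one subtree. A wall is a deviation that is almost free inside the subtree and profitable everywhere else.

Second, the children of a node can be ordered so that an action matching none of them is beaten on each of a few consecutive intervals. Ending the node at a random child exposes this regret. The relevant ending is rare, but we pay for its probability only once, and not once per level.

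Third, every large action set contains the required tree. We reveal the coordinates of a random action in random layers, and show that almost all the entropy of a layer lies on a shattered subset of it.

## 2 Preliminaries

**Combinatorial Bandits.** Let $\mathcal A\subseteq\{0,1\}^d$ have $N\ge2$ elements, and put $L=\log N$. Logarithms are natural, and $C$ denotes an absolute constant that may change between statements. An oblivious adversary fixes $R_1,\dots,R_T\in\mathbb R^d$ with $|R_t\cdot a|\le1$ for all $a\in\mathcal A$. The learner plays $M_t\in\mathcal A$. She observes $R_t\cdot M_t$ under bandit feedback, and $R_t$ under full information.

If all actions have exactly $m$ ones, the map $R\mapsto(R+\mathbf 1/m)/2$ puts the rewards in $[0,1]$ and halves the regret. For such sets, our results also hold in the normalization of [KPMP26].

**Notions of Regret.** The law $p_t$ of $M_t$ is a function of $R_1,\dots,R_{t-1}$. The swap regret is
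$$\mathrm{SwapReg}_T=\max_{\phi:\mathcal A\to\mathcal A}\mathbb E\sum_{t=1}^TR_t\cdot(\phi(M_t)-M_t)=\sum_{a\in\mathcal A}\max_{b\in\mathcal A}\sum_{t=1}^Tp_t(a)\,R_t\cdot(b-a).$$
Its minimax value is $V_T(\mathcal A)$ under full information and $V_T^{\rm ban}(\mathcal A)\ge V_T(\mathcal A)$ under bandit feedback.

**Traces.** We identify binary vectors with subsets of $[d]$. The *trace* of $\mathcal A$ on $S$ is $\mathcal A|_S=\{a\cap S:a\in\mathcal A\}$. The set $S$ is *shattered* if this trace contains all subsets of $S$. The largest size of a shattered set is $\mathrm{vc}(\mathcal A)$, and the Sauer–Shelah lemma gives $N\le(d+1)^{\mathrm{vc}(\mathcal A)}$. We write $\mathbb H$ for Shannon entropy and $h$ for binary entropy.

**Fact 2.1.** *If $\mathcal A'=P\mathcal A$ for a linear map $P$, then $V_T(\mathcal A)\ge V_T(\mathcal A')$. In particular, this holds for traces.*

To see this, feed $P^\top R_t$ to a learner for $\mathcal A$ and play $PM_t$. Every swap function on $\mathcal A'$ lifts to one on $\mathcal A$.

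## 3 Steering Trees: An Adversary for Arbitrary Action Sets

### 3.1 The adversarial framework

Fix disjoint, possibly empty *layers* $B_1,\dots,B_D\subseteq[d]$. A *node of depth $j$* is a binary assignment $v$ to $B_1\cup\dots\cup B_j$ with which some action agrees. The actions that agree with $v$ form its *fiber* $\mathcal A_v$.

**Definition 3.1.** A *$(D,q,K)$-steering tree* is a tree of nodes, rooted at the empty assignment, with all leaves at depth $D$. An internal node $v$ of depth $j-1$ has at most $K$ children, each extending $v$ to $B_j$. It also has a set $S_v\subseteq B_j$, partitioned into *blocks* of size at most $q$. The *label* of a child $u$ is $x_u=\{i\in S_v:u(i)=1\}$. We require:

- **(T1)** The labels of the children of $v$ are distinct. In each block, they all have the same number of elements.
- **(T2)** Every subset of such a label belongs to $\mathcal A_v|_{S_v}$.

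The sets $S_v$ may vary between nodes, while the layers are common to the whole tree. Order $S_v$ block by block, and order the children of $v$ lexicographically by their labels. Order the leaves depth-first.

**Mean rewards.** Put
$$\Lambda=10d,\qquad \delta_j=\Lambda^{-3(D+1-j)}\ \ (1\le j\le D+1),\qquad A_1=\frac1\Lambda,\qquad A_{j+1}=\frac{A_j\delta_j}{\Lambda^2}.$$
Let $\ell$ be a leaf and let $v$ be its ancestor of depth $j-1$. For $i\in B_j$, set
$$\bar R_\ell(i)=A_j\cdot\begin{cases}\delta_j& i\in S_v,\ \ell(i)=1,\\ -1& i\in S_v,\ \ell(i)=0,\\ (2\ell(i)-1)\,\delta_j/\Lambda& i\notin S_v.\end{cases}$$
Outside the layers, $\bar R_\ell$ is zero. Thus $\|\bar R_\ell\|_1\le1/10$.

**Random cuts.** Each internal node $v$, with $k$ children, independently draws $\tau_v\in[k]$. Each value below $k$ has probability $1/(2K)$, and $k$ has the remaining probability. A leaf is *active* if, at each of its proper ancestors $v$, it descends through one of the first $\tau_v$ children. Every leaf is active with probability at least $2^{-D}$.

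Now fix an action $a$. Its *home* is the deepest node of the tree whose fiber contains $a$. A *deviation of size $\Gamma$* is a function on leaves of the form
$$g(\ell)=\sum_{b\in\mathcal A}c_b\,\bar R_\ell\cdot(b-a),\qquad c_b\ge0,\quad\sum_bc_b\le\Gamma.$$
We regard a leaf as lying below itself. The next three lemmas assume $D\ge1$.

**Lemma 3.2** (Wall). *If $a\in\mathcal A_v$ and $v$ has depth $j$, there is a deviation $\omega$ of size $\Lambda^D/A_D$ such that $\omega\ge-\delta_{j+1}/\Lambda^2$ below $v$ and $\omega\ge1$ at all other leaves.*

**Lemma 3.3** (Few Intervals). *Suppose the home of $a$ has depth $j-1<D$. Its children split into at most $q+2$ intervals with the following property. For each interval, some deviation $g$ of size $1/A_D$ satisfies $g\ge\delta_j/(2\Lambda)$ below that interval and $g\ge-d$ at every leaf.*

Together these imply that, up to a small slack, an action can be played only at a leaf whose fiber contains it.

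**Lemma 3.4** (Steering). *Let $w_\ell\ge0$ be zero when $\ell$ is inactive, and let it depend only on the activity of the leaves up to and including $\ell$. Put $\mathrm{Reg}(a)=\max_{b}\sum_\ell w_\ell\bar R_\ell\cdot(b-a)$. Then, with $\Theta=K(2d)^{CD(D+q)}$,*
$$\mathbb E\sum_{\ell:\,a\notin\mathcal A_\ell}w_\ell\ \le\ \Theta\,\mathbb E\,\mathrm{Reg}(a)+\frac1{100}\,\mathbb E\sum_\ell w_\ell .$$

The learner must therefore use different actions at different leaves. Independent noise at each leaf then produces regret that adds up over the leaves.

**Theorem 3.5** (From Trees to Swap Regret). *If $\mathcal A$ has a $(D,q,K)$-steering tree with $n$ leaves, where $D,q,K\ge1$, then for every $T$,*
$$V_T(\mathcal A)\ge K^{-2}(2d)^{-CD(D+q)}\min\{T,\sqrt{nT}\}.$$

The proofs are in Appendix B.

### 3.2 Instantiating the steering tree

Condition (T2) holds whenever $\mathcal A_v$ shatters $S_v$. Since labels must be distinct, we lose the entropy of the layer that $S_v$ does not determine. For a random binary vector $X$ and a set of coordinates $B$, define
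$$\mathrm{def}_X(B)=\min\{\mathbb H(X_B\mid X_S):S\subseteq B\text{ is shattered by the support of }X\}.$$
This loss is small for a random subset of nearly independent coordinates.

**Lemma 3.6** (Shattering a Random Set). *Let $X$ take values in $\{0,1\}^W$, and let $\Delta=\sum_i\mathbb H(X_i)-\mathbb H(X)$. Let $B$ contain each element of $W$ independently with probability $\rho\le1/2$. Then*
$$\mathbb E\,\mathrm{def}_X(B)\le\rho\log(e/\rho)\,(8\Delta+2\rho|W|).$$

Conditioning on the earlier layers makes the next few layers nearly independent. This gives a tree in an arbitrary action set.

**Proposition 3.7** (Every Action Set Has a Tree). *Let $1\le D\le d$ and $s=d/D$. Every $\mathcal A$ has a $(D,D,K)$-steering tree with $n$ leaves such that*
$$\log K+\log(N/n)\le C\big(\sqrt{sL}+s+D\big)\log^2(2d).$$

For sparser action sets, we first pass to a dense trace.

**Lemma 3.8** (Dense Trace). *If $L\ge d^\beta$ with $0<\beta\le1$, then $\mathcal A$ has a trace with at least $N^{\beta^3/192}$ elements on at most $12L^{5/4}$ coordinates.*

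The proofs are in Appendix C.

## 4 Main Result

### 4.1 Swap Regret Bounds

**Theorem 4.1** (Minimax Swap Regret). *For every $\mathcal A\subseteq\{0,1\}^d$ with $N\ge2$ actions and every $T\ge1$,*
$$\min\{T,\sqrt{NT}\}\;e^{-C(d\log N)^{2/5}\log^2(2d)}\le V_T(\mathcal A)\le V_T^{\rm ban}(\mathcal A)\le\min\big\{2T,\,4\sqrt{dNT\log N}\big\}.$$

*Proof.* The upper bound is proved in Appendix D.

Suppose $L\ge d^{2/3}$, and take $D=\lceil(dL)^{1/5}\rceil\le d$. Then $s=d/D\le L$, so $s\le\sqrt{sL}\le(dL)^{2/5}$. Also $D^2\le4(dL)^{2/5}$. Apply Theorem 3.5 to the tree of Proposition 3.7.

If $L<d^{2/3}$, then $L<(dL)^{2/5}$, and it suffices to show $V_T\ge(2d)^{-O(1)}\sqrt T$. This is Theorem 3.5 for the tree with one empty layer and one leaf. ∎

Set $c(\beta)=1$ for $\beta>2/3$, and $c(\beta)=\beta^3/192$ for $0<\beta\le2/3$. The next statement also covers short horizons.

**Corollary 4.2** (Exponentially Large Action Sets). *Suppose $\log N\ge d^\beta$, and let $n=\min\{T,N^{c(\beta)}\}$. Then*
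$$V_T(\mathcal A)\ge\sqrt T\,n^{1/2-o(1)},$$
*where $o(1)\to0$ as $n\to\infty$, at a rate that depends only on $\beta$.*

*Proof.* First let $\beta>2/3$. If $n\le2^{\mathrm{vc}(\mathcal A)}$, some trace is a cube of dimension $k=\lceil\log_2n\rceil$. Apply Theorem 4.1 to this cube. The loss is $\exp(O(k^{4/5}\log^2(2k)))=n^{o(1)}$.

Otherwise, $\log n\ge L\log2/\log(d+1)$ by Sauer–Shelah, and we apply the theorem to $\mathcal A$. Since $d\le L^{1/\beta}$ and $\frac25(1+1/\beta)<1$, the loss is again $n^{o(1)}$.

For $\beta\le2/3$, take the trace from Lemma 3.8, with $N'$ elements on $d'$ coordinates. For large $L$, it satisfies $\log N'\ge(d')^{3/4}$. The first part and Fact 2.1 finish the proof. ∎

**Corollary 4.3** (The Price of a Polynomial Rate). *Fix $0<\alpha\le1/2$, and suppose $V_T(\mathcal A)\le G\,T^{1-\alpha}$ for all $T$.*

1. *If $\log N\ge d^\beta$, then $G\ge N^{\alpha c(\beta)-o(1)}$.*
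2. *For every $\mathcal A$, we have $\mathrm{vc}(\mathcal A)=O_\alpha(\log(2+G))$. Thus $G=\mathrm{poly}(d)$ implies $N\le d^{O(\log d)}$.*

*Proof.* For part 1, take $T=\lceil N^{c(\beta)}\rceil$ in Corollary 4.2. For part 2, let $k=\mathrm{vc}(\mathcal A)$ and apply Theorem 4.1 to the $k$-cube with $T=2^k$. This gives $\log G\ge\alpha k\log2-O(k^{4/5}\log^2(2k))$. ∎

Part 1 is sharp for $\beta>2/3$, since Theorem 4.1 allows $G=4\sqrt{d\log N}\,N^\alpha$.

### 4.2 Minimax Rates in Well-Studied Combinatorial Settings

Permutations and spanning trees of the complete graph have $\log N=d^{1/2+o(1)}$. For them, an explicit steering tree still gives the sharp exponent.

**Theorem 4.4.** *In each setting below, both $V_T$ and $V_T^{\rm ban}$ equal $\min\{T,\sqrt{NT}\}\,N^{\pm o(1)}$ as $N\to\infty$, uniformly in $T$:*

- *permutations of $m$ items, where $N=m!$;*
- *spanning trees of the complete graph on $m$ vertices, where $N=m^{m-2}$;*
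- *$m$-sets with $\sqrt d\le m\le d/2$, where $N=\binom dm$;*
- *paths through a complete layered graph with $k$ layers of width $w$, for $2\le w\le k$, where $N=w^k$.*

The proof is in Appendix E.

## 5 Conclusion

On every sufficiently large combinatorial action set, the minimax swap regret is that of $N$ unrelated actions with full information, up to a factor $N^{o(1)}$.

Three gaps remain. For general sets with $\beta\le2/3$, we prove a polynomial dependence on $N$ but do not determine its exponent. We do not decide whether a bound $\mathrm{poly}(d)\,T^{1-\alpha}$ forces $N\le\mathrm{poly}(d)$. Finally, our loss at short horizons is $T^{o(1)}$, which is larger than the polylogarithmic loss that [DFG+24] obtain on their own family.

## References

- [ADF+26] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665.
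- [AFF+26] I. Anagnostides, G. Farina, M. Fishelson, H. Luo, J. Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264.
- [Alo83] N. Alon. On the density of sets of vectors. *Discrete Math.*, 1983.
- [AMS19] N. Alon, G. Moshkovitz, N. Solomon. Traces of hypergraphs. *J. London Math. Soc.*, 2019.
- [BCK12] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- [BM07] A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
- [CL12] N. Cesa-Bianchi, G. Lugosi. Combinatorial bandits. *JCSS*, 2012.
- [DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. *STOC*, 2024.
- [DFG+24] C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. A lower bound on swap regret in extensive-form games. arXiv:2406.13116.
- [FGMS25] M. Fishelson, N. Golowich, M. Mohri, J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460.
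- [Fra83] P. Frankl. On the trace of finite sets. *J. Combin. Theory A*, 1983.
- [Ito20] S. Ito. A tight lower bound and efficient reduction for swap regret. *NeurIPS*, 2020.
- [KPMP26] A. Kontogiannis, V. Pollatos, P. Mertikopoulos, I. Panageas. Efficient swap regret minimization in combinatorial bandits. arXiv:2602.02087.
- [KW60] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- [KW82] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- [Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- [PR24] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- [QV21] M. Qiao, G. Valiant. Stronger calibration lower bounds via sidestepping. *STOC*, 2021.
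- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

## A Further Related Work

**Lower bounds and related notions.** Lower bounds for unrelated actions appear in [BM07, Ito20, DDFG24, PR24]. The closest result for linear rewards is [DFG+24], which also appears in [ADF+26]. Swap regret lower bounds imply calibration lower bounds [FGMS25]. Polynomial rates are possible when swaps are restricted to linear maps; see [AFF+26].

**Tools.** Stopping early to preserve an accumulated error is used for calibration in [QV21]. Down-shifting is due to Alon and Frankl [Alo83, Fra83]. Conditioning on random coordinates to reduce correlation is the pinning method [Mon08, RT12]. The coupling in Lemma 3.6 follows the method of Marton [Mar86]. Lemma 3.8 uses a container argument in the style of [KW82], and related trace estimates appear in [AMS19].

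## B Analysis of the Adversary

### B.1 Three elementary deviations

Let $a\in\mathcal A_v$, where $v$ is internal of depth $j-1$, and put $z=a\cap S_v$. For $b\in\mathcal A_v$, define
$$g_b(\ell)=\bar R_\ell\cdot(b-a)/A_j.$$
This deviation has size $1/A_j\le1/A_D$. The actions $a$ and $b$ agree on the first $j-1$ layers, and every other reward entry has magnitude at most $A_j$. Hence $|g_b|\le d$ at every leaf of the tree.

Now let $\ell$ lie below a child $u$ of $v$.

- **Erase.** Choose $b$ with $b\cap S_v=\emptyset$, which exists by (T2). Each element of $z\setminus x_u$ contributes $1$, and every other coordinate contributes at least $-\delta_j$. Thus $g_b(\ell)\ge-d\delta_j$. If $z\not\subseteq x_u$, then $g_b(\ell)\ge1-d\delta_j\ge1/2$.
- **Add.** Suppose $b\cap S_v=z\cup\{e\}$ with $e\in x_u\setminus z$. Then $g_b(\ell)\ge\delta_j-d\delta_j/\Lambda\ge\delta_j/2$.
- **Complete.** Suppose $z=x_u$ and $a\notin\mathcal A_u$, and choose $b\in\mathcal A_u$. The two actions differ somewhere in $B_j\setminus S_v$, and each such difference contributes $\delta_j/\Lambda$. Thus $g_b(\ell)\ge\delta_j/\Lambda-d\delta_j/\Lambda^2\ge\delta_j/(2\Lambda)$.

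### B.2 Proof of Lemma 3.2

Let $v_0,\dots,v_j=v$ be the path from the root. Let $g_i$ be the Erase deviation at $v_{i-1}$, and put
$$\omega=\sum_{i=1}^j4\Lambda^{j-i}g_i .$$
Its size is at most $\Lambda^D/A_D$. Below $v_i$ we have $g_i\ge-d\delta_i$, and
$$\sum_{i=1}^j4\Lambda^{j-i}d\delta_i\le4d\,\delta_{j+1}\Lambda^{-3}\sum_{k\ge0}\Lambda^{-2k}\le\delta_{j+1}/\Lambda^2.\tag{1}$$
This proves the bound below $v$.

Any other leaf lies below $v_{i-1}$ but not below $v_i$, for some $i\le j$. By (T1), the set $a\cap S_{v_{i-1}}=x_{v_i}$ is contained in no sibling's label. So $g_i\ge1/2$ at this leaf. Bound the earlier terms by (1), and use $g_k\ge-d$ for $k>i$. This gives
$$\omega\ge4\Lambda^{j-i}\Big(\frac12-\frac d{\Lambda-1}\Big)-\Lambda^{-2}\ge1.\qquad∎$$

### B.3 Proof of Lemma 3.3

Let $v$ be the home of $a$, and let $z=a\cap S_v$. Call a block *deficient* if $z$ has fewer elements in it than the labels do.

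Suppose no block is deficient. Then $z\subseteq x_u$ only if $z=x_u$. If such a child $u$ exists, use Complete on $u$, and use Erase before and after it. Otherwise, use Erase throughout. This takes at most $3\le q+2$ intervals.

Now let $J$ be the first deficient block. The children whose labels agree with $z$ on all blocks before $J$ form an interval $I$, possibly empty. A label outside $I$ differs from $z$ in a block that is not deficient, so it does not contain $z$. Erase therefore handles the at most two intervals outside $I$.

Each label in $I$ differs from $z$ inside $J$. Group these labels by the first coordinate $e\in J$ at which they differ from $z$. There are at most $q$ groups. Each consists of the labels with a given prefix, so it is an interval.

If no label in a group contains $z$, use Erase. Otherwise $e\notin z$, every label in the group contains $e$, and one of them contains $z\cup\{e\}$. By (T2), Add is available, and it works on the whole group. ∎

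### B.4 Proof of Lemma 3.4

Put $\Gamma=\Lambda^{D+1}/A_D$, so that $\log\Gamma=O(D^2\log(2d))$. Since $\mathrm{Reg}(a)\ge0$, every deviation $g$ of size $\Gamma$ satisfies
$$\sum_\ell w_\ell\,g(\ell)\le\Gamma\,\mathrm{Reg}(a).\tag{2}$$
Let $v$ be the home of $a$, and let $\omega$ be its wall. Write $w_{\rm in}$ for the total weight below $v$ and $w_{\rm out}$ for the rest. Applying (2) to $\omega$ gives
$$w_{\rm out}\le\Gamma\,\mathrm{Reg}(a)+w_{\rm in}/100.\tag{3}$$
If $v$ is a leaf, this proves the lemma. Suppose that $v$ has depth $j-1<D$. By (3), it remains to bound $\mathbb E\,w_{\rm in}$.

Let $I_1,\dots,I_p$ be the intervals of Lemma 3.3 in order, with deviations $g_1,\dots,g_p$. Let $W_k$ be the total weight below $I_k$. Put $P_k=W_1+\dots+W_k$, with $P_0=0$, and set $\gamma=\delta_j/(4\Lambda)$.

The deviation $g_k+d\omega$ has size $\Gamma$. It is nonnegative at leaves not below $v$, at least $\gamma$ below $I_k$, and at least $-2d$ everywhere. Let $e_k$ be the index of the last child in $I_k$. If $\tau_v\le e_k$, all later intervals have zero weight. On this event, (2) gives
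$$Y_k:=(\gamma W_k-2dP_{k-1})_+\le\Gamma\,\mathrm{Reg}(a).$$

The variable $Y_k$ is determined by the activity of the leaves up to the end of $I_k$. Once the other cuts are fixed, it therefore depends on $\tau_v$ only through $\min\{\tau_v,e_k\}$. Since $\Pr[\tau_v=e_k]\ge1/(2K)$,
$$\mathbb E\,Y_k\le2K\,\mathbb E\big[Y_k\mathbf 1\{\tau_v\le e_k\}\big]\le2K\Gamma\,\mathbb E\,\mathrm{Reg}(a).$$

On every outcome, $W_k\le(Y_k+2dP_{k-1})/\gamma$, and so $P_k\le(3d/\gamma)(P_{k-1}+Y_k)$. Iterating,
$$\mathbb E\,w_{\rm in}=\mathbb E\,P_p\le(3d/\gamma)^p\sum_k\mathbb E\,Y_k\le2Kp\,\Gamma\,(3d/\gamma)^p\,\mathbb E\,\mathrm{Reg}(a).$$
Finally, $p\le q+2$ and $\log(3d/\gamma)=O(D\log(2d))$. ∎

### B.5 Proof of Theorem 3.5

**Pruning.** We first arrange that every leaf fiber has at least two actions. If $n=1$, keep only the root. If $n\ge2$, at least $(n-1)/K$ nodes have two or more children, so at least $n/(2KD)$ of them have a common depth. Keep these nodes and their ancestors, and discard the later layers.

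Delete further branches until at most $T$ leaves remain. Conditions (T1) and (T2) are preserved. The number $n'$ of leaves satisfies
$$\min\{T,n\}/(2KD)\le n'\le T.$$
Define the mean rewards and cuts for this pruned tree, whose depth is at most $D$.

**The reward sequence.** For each leaf $\ell$, choose $b_\ell^0,b_\ell^1\in\mathcal A_\ell$ and a coordinate $i_\ell$ with $b_\ell^0(i_\ell)=0$ and $b_\ell^1(i_\ell)=1$. Give each leaf, in order, $H=\lfloor T/n'\rfloor$ consecutive days. Let $\ell(t)$ be the leaf of day $t$, and call the day active if its leaf is. On active days, set
$$R_t=\bar R_{\ell(t)}+\tfrac12\xi_t\,\mathbf e_{i_{\ell(t)}},$$
where the $\xi_t$ are independent uniform signs and $\mathbf e_i$ is the $i$-th unit vector. On all other days, set $R_t=0$. Then $\|R_t\|_1\le1$.

Fix a learner, and let $\mathcal R$ be her swap regret averaged over the cuts and signs. It suffices to bound $\mathcal R$ from below. Let $\bar n\ge2^{-D}n'$ be the expected number of active leaves, and put
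$$\mathcal M=\mathbb E\sum_{t\text{ active}}\big(1-p_t(\mathcal A_{\ell(t)})\big).$$

**Regret from playing outside the current fiber.** Define
$$w_\ell(a)=\mathbf 1\{\ell\text{ active}\}\;\mathbb E_\xi\sum_{t:\ell(t)=\ell}p_t(a).$$
These weights satisfy the assumptions of Lemma 3.4. Since $p_t$ does not depend on $\xi_t$, we have $\mathbb E_\xi\sum_tp_t(a)R_t=\sum_\ell w_\ell(a)\bar R_\ell$. Jensen's inequality then gives $\sum_a\mathbb E\,\mathrm{Reg}(a)\le\mathcal R$. Summing Lemma 3.4 over $a$,
$$\mathcal M\le\Theta\mathcal R+\bar nH/100.\tag{4}$$
If the pruned tree is only a root, (4) holds because $\mathcal M=0$.

**Regret from the noise.** For $z\in\{0,1\}$, let
$$G_\ell^z=\sum_t\sum_{a\in\mathcal A_\ell}p_t(a)\,R_t\cdot(b_\ell^z-a).$$
The actions in $\mathcal A_\ell$ agree on all layers. So only the signs contribute, and $\mathbb E\,G_\ell^z=0$. Since leaf fibers are disjoint,
$$\mathcal R\ge\sum_\ell\mathbb E\max\{G_\ell^0,G_\ell^1\}=\frac12\sum_\ell\mathbb E\,|G_\ell^1-G_\ell^0|.$$
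Write
$$2(G_\ell^1-G_\ell^0)=\mathbf 1\{\ell\text{ active}\}\sum_{t:\ell(t)=\ell}\xi_t+E_\ell,\qquad E_\ell=\sum_{t\text{ active}}c_{t,\ell}\,\xi_t.$$
Here $c_{t,\ell}$ depends only on the cuts and the earlier signs, and $|c_{t,\ell}|\le|\mathbf 1\{\ell(t)=\ell\}-p_t(\mathcal A_\ell)|$. Thus $\sum_\ell c_{t,\ell}^2\le2(1-p_t(\mathcal A_{\ell(t)}))$. Orthogonality of martingale increments gives $\sum_\ell\mathbb E\,E_\ell^2\le2\mathcal M$.

By Khintchine's inequality, a sum of $H$ signs has expected absolute value at least $\sqrt{H/2}$. Keeping only the active leaves and applying Cauchy–Schwarz,
$$\mathcal R\ge\tfrac14\Big(\bar n\sqrt{H/2}-\sqrt{2\bar n\mathcal M}\Big).\tag{5}$$

If $\mathcal M\le\bar nH/16$, then (5) gives $\mathcal R\ge\bar n\sqrt H/12$. Otherwise, (4) gives $\mathcal R\ge\bar nH/(20\Theta)$. Since $H\ge T/(2n')$, in both cases
$$\mathcal R\ge\frac{2^{-D}\sqrt{n'T/2}}{20\,\Theta}.$$
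Substituting the bounds on $n'$ and $\Theta$ proves the theorem. ∎

## C Construction of Steering Trees

**Lemma C.1** (Down-shifting). *The probabilities of any distribution on $\{0,1\}^W$ can be permuted so that the support becomes closed under subsets, no coordinate gains entropy, and no trace of the support grows in size.*

*Proof.* To shift at $i$, consider each pair of points that differ only at $i$, and give the larger probability to the point with a zero. Other marginals do not change. The marginal $p_i$ becomes at most $\min\{p_i,1-p_i\}$.

Traces on sets avoiding $i$ do not change. Now let $i\in S$. If a pattern on $S\setminus\{i\}$ has both extensions after the shift, some pair with that pattern lay entirely in the support, so it had both extensions before. Hence no trace grows.

A nontrivial shift lowers the expected number of ones, and there are finitely many rearrangements. Repeated shifting therefore stops, and the support is then closed under subsets. ∎

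### C.1 Proof of Lemma 3.6

Let $Y$ have the shifted distribution of $X$. By Lemma C.1, $\mathbb H(Y)=\mathbb H(X)$, and every subset of a possible value of $Y$ is shattered by the support of $X$.

Order $W$. Put $p_i=\Pr[Y_i=1]$ and $\pi_i=\Pr[Y_i=1\mid Y_{<i}]$. Define
$$\alpha_i=\mathbb H(X_i)-h(p_i),\qquad\kappa_i=h(p_i)-\mathbb E\,h(\pi_i)=\mathbb E\,\mathrm{KL}(\pi_i\,\|\,p_i).$$
These numbers are nonnegative, and $\sum_i(\alpha_i+\kappa_i)=\Delta$ by the chain rule.

Couple $Y$ and $B$ using independent uniform variables $U_i\in[0,1]$. Set $Y_i=\mathbf 1\{U_i<\pi_i\}$ and $B=\{i:U_i<\rho\}$. The set $S=B\cap Y$ is shattered. Since $U_i$ is independent of $\pi_i$, we have $\Pr[i\in B\setminus S]\le\rho\Pr[\pi_i<\rho]$. Therefore
$$\mathbb E\,\mathrm{def}_X(B)\le\mathbb E\sum_{i\in B\setminus S}\mathbb H(X_i)\le\rho\sum_i\big(\alpha_i+h(p_i)\Pr[\pi_i<\rho]\big).$$

We use $h(p)\le p\log(e/p)$. If $p_i<2\rho$, then $h(p_i)\le2\rho\log(e/\rho)$. If $p_i\ge2\rho$, then on the event $\pi_i<\rho$,
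$$\mathrm{KL}(\pi_i\,\|\,p_i)\ge\frac{(p_i-\pi_i)^2}{2p_i}\ge\frac{p_i}8 .$$
In this case, Markov's inequality gives $h(p_i)\Pr[\pi_i<\rho]\le8\kappa_i\log(e/\rho)$. Summing over $i$ proves the lemma. ∎

### C.2 Proof of Proposition 3.7

**Random layers.** Let $X$ be uniform on $\mathcal A$. Assign each coordinate independently to a uniformly random layer, and write $B_{<j}=B_1\cup\dots\cup B_{j-1}$. With expectations over the layers, define
$$f_j=\mathbb E\,\mathbb H(X_{B_j}\mid X_{B_{<j}}),\qquad \bar f_j=\mathbb E\sum_{i\in B_j}\mathbb H(X_i\mid X_{B_{<j}}).$$
Put $f_0=s$, and $f_j=0$ for $j>D$. Then $\sum_{j\ge1}f_j=L$, and we claim that
$$f_j\le\bar f_j\le f_{j-1}\qquad(1\le j\le D).\tag{6}$$
The first inequality is subadditivity, and $\bar f_1\le s$ is clear. For $j\ge2$, the chain rule gives
$$f_{j-1}\ge\mathbb E\sum_{i\in B_{j-1}}\mathbb H(X_i\mid X_{B_{<j}\setminus\{i\}})=\bar f_j.$$
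The equality holds because $B_{<j}\setminus\{i\}$ is independent of the layer of $i$.

**The loss in one layer.** Let $\lambda_j$ be the value of $\mathrm{def}(B_j)$ for the conditional law of $X$ given $X_{B_{<j}}$, averaged over $X_{B_{<j}}$. It is a function of the layers, and $\mathbb E\lambda_j\le f_j$. For every integer $r\ge2$,
$$\mathbb E\lambda_j\le\log(er)\Big(8(f_{j-1}-f_{j+r-1})+\frac{2s}r\Big).\tag{7}$$

If $j+r-1>D$, this follows from (6). Otherwise, condition on the earlier layers, on $X_{B_{<j}}$, and on $W=B_j\cup\dots\cup B_{j+r-1}$. Then $B_j$ contains each element of $W$ independently with probability $1/r$. Apply Lemma 3.6 to the conditional law of $X_W$. We have $\mathbb E|W|=rs$ and, by symmetry of the layers in $W$,
$$\mathbb E\Delta=r\bar f_j-(f_j+\dots+f_{j+r-1})\le r(f_{j-1}-f_{j+r-1}).$$
This proves (7).

**The total loss.** Let $\theta=\lceil\sqrt{L/s}\rceil\le d$. For $0\le k\le\lfloor\log_2d\rfloor$, let $J_k$ be the set of $j\in[D]$ with $s2^{-k-1}<f_{j-1}\le s2^{-k}$. Indices in no such set have $f_j\le1/D$, so they contribute at most $1$ in total.

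For $j\in J_k$, use (7) with $r=\theta2^{k+1}\le2d^2$. Telescoping from the first index of $J_k$ gives
$$\sum_{j\in J_k}(f_{j-1}-f_{j+r-1})\le rs2^{-k}=2\theta s.$$
Moreover, $2s/r\le2f_{j-1}/\theta$, and these terms sum to at most $2(L+s)/\theta$ over all $j$. Hence
$$\mathbb E\sum_j\lambda_j=O\big((\sqrt{sL}+s)\log^2(2d)\big).$$
Also $\mathbb E\max_j|B_j|\le\log(D\,\mathbb Ee^{|B_1|})\le\log D+2s$. We can therefore fix layers with
$$\sum_j\lambda_j+\max_j|B_j|=O\big((\sqrt{sL}+s)\log^2(2d)\big).\tag{8}$$

**The tree.** Working upwards from depth $D$, we build a subtree with $n(v)$ leaves at every node $v$. At depth $D$, set $n(v)=1$.

At a node $v$ of depth $j-1$, let $S_v$ attain the minimum in $\mathrm{def}(B_j)$ for the uniform law on $\mathcal A_v$. Split $S_v$ into $\lceil|S_v|/D\rceil$ blocks of size at most $D$. For each $x\subseteq S_v$, choose an extension $u$ of $v$ with label $x$ that maximizes $n(u)$, and call this maximum $n^*(x)$. Group the labels by their numbers of elements in the blocks. Keep the group with the largest sum of $n^*$, and let its chosen extensions be the children of $v$.

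Conditions (T1) and (T2) hold, with $K=2^{\max_j|B_j|}$. There are at most $(D+1)^{|B_j|/D+1}$ groups. By Jensen's inequality,
$$\log\sum_xn^*(x)\ge\mathbb H(X_{S_v}\mid X\in\mathcal A_v)+\mathbb E\big[\log n(X_{B_{<j+1}})\mid X\in\mathcal A_v\big].$$
Average over $v=X_{B_{<j}}$. The entropy term becomes $\mathbb H(X_{B_j}\mid X_{B_{<j}})-\lambda_j$. Summing over $j$, the number of leaves at the root satisfies
$$\log n\ge L-\sum_j\lambda_j-(s+D)\log(D+1).$$
Together with (8), this proves the proposition. ∎

### C.3 Proof of Lemma 3.8

Apply Lemma C.1 to the uniform distribution on $\mathcal A$. We may thus assume that $\mathcal A$ is closed under subsets. Its largest member then has size $m$ with $1\le m\le\log_2N$.

**Claim.** *Let $\mathcal F\subseteq2^U$ be nonempty and closed under subsets, with members of size at most $m$. If $t\ge1$ and $|U|\le mt^3$, then some set of size at most $2mt^2$ contains at least $|\mathcal F|^{1/3}$ members.*

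For $\sigma\subseteq U$, put
$$Z(\sigma)=\sum_{y\in\mathcal F,\ y\supseteq\sigma}t^{-|y\setminus\sigma|},\qquad Z=Z(\emptyset).$$
A uniformly random subset of $U$ of size $\min\{|U|,\lfloor mt^2\rfloor+m\}$ contains each member $y$ with probability at least $t^{-|y|}$. So some set of size at most $2mt^2$ contains at least $Z$ members.

For a second candidate, note that $\sum_{i\notin\sigma}Z(\sigma\cup\{i\})\le mt\,Z(\sigma)$. Thus, for $\sigma\in\mathcal F$, the set
$$U_\sigma=\sigma\cup\{i\notin\sigma:Z(\sigma\cup\{i\})>Z(\sigma)/t\}$$
has size at most $2mt^2$.

Given $y\in\mathcal F$, start from $\sigma=\emptyset$. While $y\not\subseteq U_\sigma$, add an element of $y\setminus U_\sigma$ to $\sigma$. Each step divides $Z(\sigma)$ by at least $t$, and $Z(\sigma)\ge1$ throughout. The final $\sigma$ therefore satisfies $t^{-|\sigma|}\ge1/Z$. At most $Z^2$ members have this property, so some $U_\sigma$ contains at least $|\mathcal F|/Z^2$ members. Since $\max\{Z,|\mathcal F|/Z^2\}\ge|\mathcal F|^{1/3}$, the claim follows.

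Applying the claim $k$ times gives a set of size at most $8m\,d^{(2/3)^k}$ that contains at least $N^{3^{-k}}$ members. Take the least $k$ with $(2/3)^k\le\beta/4$. The size is then at most $8mL^{1/4}\le12L^{5/4}$. Since $(2/3)^3<1/3$, we also have $3^{-k}\ge\frac13(\beta/4)^3=\beta^3/192$. ∎

## D The Upper Bound in Theorem 4.1

We combine the reduction of [BM07] with the estimator of [CL12, BCK12]. As in [KPMP26], all internal learners receive the same estimate. The bound $2T$ is trivial, so assume $T\ge dN\log N$. Put $\gamma=\frac12\sqrt{dN\log N/T}\le\frac12$ and $\eta=\gamma/d$.

Work in the span of $\mathcal A$. By the Kiefer–Wolfowitz theorem [KW60], some distribution $\mu$ on $\mathcal A$ satisfies $b^\top(\mathbb E_\mu[aa^\top])^{-1}b\le d$ for all $b\in\mathcal A$. On day $t$, form the stochastic matrix
$$Q_t(a,b)\propto\exp\Big(\eta\sum_{t'<t}\pi_{t'}(a)\,\widetilde R_{t'}\cdot b\Big),$$
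and let $\pi_t$ be its stationary distribution. Draw $M_t$ from $(1-\gamma)\pi_t+\gamma\mu$, and let $\Sigma_t$ be the second-moment matrix of this distribution. Set $\widetilde R_t=(R_t\cdot M_t)\Sigma_t^{-1}M_t$.

Given the past, $\widetilde R_t\cdot b$ has mean $R_t\cdot b$ and second moment at most $b^\top\Sigma_t^{-1}b$. Also $\eta|\widetilde R_t\cdot b|\le\eta d/\gamma=1$. Fix $\phi$. Apply the second-order bound for exponential weights to row $a$, with comparator $\phi(a)$. Summing over $a$, and using $\pi_t(a)^2\le\pi_t(a)$ and stationarity,
$$\sum_{t,a}\pi_t(a)\,\widetilde R_t\cdot(\phi(a)-a)\le\frac{N\log N}\eta+\eta\sum_{t,b}\pi_t(b)(\widetilde R_t\cdot b)^2.$$
We have $\sum_b\pi_t(b)\,b^\top\Sigma_t^{-1}b\le d/(1-\gamma)\le2d$, and exploration costs at most $2\gamma T$. The swap regret is therefore at most
$$\frac{dN\log N}{\gamma}+4\gamma T=4\sqrt{dNT\log N}.\qquad∎$$

## E Well-Studied Combinatorial Settings

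**Lemma E.1.** *Let $C_1,\dots,C_k\subseteq[d]$ be disjoint sets of size at most $q$, where $2\le q\le k/\log(2d)$. Let $\mathcal P$ be a nonempty family of sets that each consist of one element from every $C_i$. Suppose every subset of a member of $\mathcal P$ belongs to the trace of $\mathcal A$ on $\bigcup_iC_i$. Then*
$$V_T(\mathcal A)\ge\min\{T,\sqrt{|\mathcal P|T}\}\,e^{-O(k\sqrt{\log q})}.$$

*Proof.* Let $D=\lceil\sqrt{\log q}\rceil\le q$. Divide the sets $C_i$ among $D$ layers, with at most $\lceil k/D\rceil$ in each, and use them as blocks. Let $S_v$ be the whole next layer. The restrictions of members of $\mathcal P$ form a steering tree with $K=q^{\lceil k/D\rceil}$. Both $\log K$ and $D(D+q)\log(2d)$ are $O(k\sqrt{\log q})$, so Theorem 3.5 gives the result. ∎

*Proof of Theorem 4.4.* In each setting $d=N^{o(1)}$, so Theorem 4.1 gives the upper bound. In each use of Lemma E.1 below, $q\to\infty$, and both $\log|\mathcal P|$ and $k\log q$ equal $(1+o(1))\log N$. The total loss is therefore $N^{o(1)}$.

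- **Permutations.** Let $q=\lfloor m/\log^2m\rfloor$. In the $m\times m$ matrix, take $g=\lfloor m/q\rfloor-2$ disjoint diagonal squares of side $q$. The sets $C_i$ are the $k=gq$ rows of these squares. Let $\mathcal P$ consist of the $(q!)^g$ choices of a permutation in every square. A subset of a member leaves $m'\ge2q$ rows and columns unmatched. The cells among them that avoid the squares form a bipartite graph of minimum degree at least $m'/2$. By Hall's theorem, this graph has a perfect matching, which completes the subset.

- **Spanning trees.** Let $q=\lfloor m/\log^2m\rfloor$. Fix a root and join it to $q$ hub vertices. For each of the other $k=m-q-1$ vertices, let $C_i$ be its edges to the hubs. Take all $q^k$ choices. Complete a partial choice by joining the unassigned vertices to the root.

- **$m$-sets.** If $m\ge d^{3/4}$, then $N\ge2^m$ and Theorem 4.1 suffices. Otherwise, take $k=m$ disjoint sets of size $q=\min\{\lfloor d/m\rfloor-1,\lfloor m/\log^2d\rfloor\}$, with all $q^k$ choices. At least $m$ coordinates remain to complete any partial choice. Since $m\ge d/m\ge d^{1/4}$, we have $\log q=(1-o(1))\log(d/m)$.

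- **Paths.** The vertex incidence vector of a path is a linear function of its edge incidence vector. By Fact 2.1, we may work in $\{0,1\}^{wk}$, where an action chooses one vertex from each layer of the graph. If $w\le k^{1/3}$, Theorem 4.1 suffices. Otherwise, let $C_i$ consist of $q=\min\{w-1,\lfloor k/\log^2k\rfloor\}$ vertices of the $i$-th layer, and take all $q^k$ choices. A spare vertex in each layer completes any partial choice. ∎
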